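# A minimum speed of learning for the two-stage tuning of a neural integrator

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural integrator generates the activity from which it learns. Alemi, Aksay, and Goldman gave a Lyapunov function for the cerebellar tuning and consolidation of a linear integrator, and argued for convergence on the assumption that firing rates stay bounded. Here we ask when the closed loop satisfies that assumption. We consider networks whose non-integrating modes are stable, driven by prescribed bounded commands without corrective saccades. If the commands are persistently exciting and retinal slip is reported exactly, learning converges from all initial weights at every ratio of learning rates. An arbitrarily small directional bias $\mu$ in the slip signal destroys this global result. For slow consolidation, eccentric gaze, and a small unstable mistuning of size $M$ that also involves the non-integrating modes, we determine the boundary between success and runaway up to constant factors. It imposes a *minimum* learning rate of order $(\mu M)^2$. During runaway, the Lyapunov function decreases and the slip vanishes, but the firing rates diverge and the mistuning persists. We also show that the worst-case growth exponent of the eye position error is exactly $1/3$ with a perturbed slip signal, and exactly $1/4$ with an exact signal when excitation is not required.

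## I. Introduction

In systems consolidation, an early site of plasticity learns from performance errors and then instructs a late site. Alemi, Aksay, and Goldman [1] showed that a quadratic function of the weights decreases during this process if the late site is sufficiently slow relative to the early one. They applied the result to the oculomotor neural integrator, the recurrent circuit that converts eye velocity commands into eye position [2].

This application has a feature that feedforward learning lacks. The presynaptic activity in both learning rules is the state of the network being trained. That state does not appear in the Lyapunov function. It is assumed to be bounded in the analysis of [1], and corrective saccades keep the eye in range in the simulations. Standard adaptive control arguments do not supply the missing bound, because they rely on a target system that forgets past errors [3]. An integrator retains them, and retinal slip reports only velocity, so the teacher never sees the position error that has accumulated.

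We therefore ask whether an integrator finishes learning before it drifts away. The answer depends on the absolute speed of learning, which the condition in [1] leaves free. Let $\eta$ be the early-stage learning rate, $M$ the initial mistuning, $E_0$ the initial eye position, and $\mu$ the largest fractional perturbation of the slip. The controlling quantity is

$$K=\mu M\left(|E_0|+\eta^{-1/2}\right).\tag{1}$$

Under persistent excitation and for $M\le1$, small $K$ guarantees success against every admissible perturbation (Theorem 1). Large $K$ produces runaway under a fixed directional bias, for slow consolidation, eccentric gaze, and an explicit class of slightly unstable initial tunings (Theorem 2). We then find how fast the position error can grow in the worst case (Theorem 3).

## II. Results

### A. Closed-loop model of integrator tuning

The model of [1] has $N$ integrator neurons with rates $\mathbf r$, recurrent weights $\Omega$, and weights $w_{\rm PC}$ onto a Purkinje cell:

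$$\begin{aligned}
\dot{\mathbf r}&=(\Omega-\mathbb I)\mathbf r-k_{\rm PC}w_{\rm PC}^\top\mathbf r+bI(t),\\
\dot w_{\rm PC}&=\eta_1(\dot e+\xi)\mathbf r,\qquad
\dot\Omega=-\eta_2k_{\rm PC}(w_{\rm PC}^\top\mathbf r)\mathbf r^\top .
\end{aligned}\tag{2}$$

The intended eye position obeys $\dot E=I$, the position error is $e=d^\top\mathbf r-E$, and the perturbation satisfies $|\xi|\le\mu|\dot e|$. As in [1], $d^\top b=1$ and $\kappa=d^\top k_{\rm PC}>0$. We use the learning rules as written, so the diagonal of $\Omega$ is also plastic.

Set

$$k=k_{\rm PC}/\kappa,\quad w=-\kappa w_{\rm PC},\quad x=(\Omega-\mathbb I)^\top d,\quad \eta=\kappa\eta_1,\quad\alpha=\eta_2/\eta>0 .$$

The total mistuning is $u=w+x$. We collect the weights in the $N\times2$ matrix $W=(w,x)$ and put $M=|W(0)|$, where $|\cdot|$ is the Euclidean norm. Consolidation is complete when $W=0$.

The matrix $Z=(\mathbb I-kd^\top)(\Omega-\mathbb I)$ is unchanged by learning, and $\Omega-\mathbb I=Z+kx^\top$. Thus the perfectly tuned network obeys

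$$\dot\rho=Z\rho+bI,\qquad d^\top Z=0.\tag{3}$$

We make three assumptions throughout.

* **(A1)** The eigenvalues of $Z$ on $d^\perp$ have negative real parts. That is, the non-integrating modes of the tuned network decay.
* **(A2)** The command is prescribed, and both $I$ and $\int_0^tI$ are bounded.
* **(A3)** We have $\mu\le\bar\mu$, where either $\alpha<1-\bar\mu$ or $\bar\mu=0$. The first alternative is the strict form of the condition in [1].

By (A1), there is a unique $v$ with $Zv=0$ and $d^\top v=1$. We choose the unit of eye position so that $|v|=1$, and write $\Pi=\mathbb I-vv^\top$. The network starts at $\mathbf r(0)=E_0v$, with $E(0)=E_0$. We take $\eta\le1$; any other upper bound can be absorbed by rescaling the command.

The letters $c,C$ denote positive constants that may change from line to line. They depend on $Z,k,b,d$, the command, $\alpha$, and $\bar\mu$. They do not depend on $\eta,\mu,E_0$, the initial weights, or the perturbation. We write $f\asymp f'$ when $cf'\le f\le Cf'$.

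Put $\epsilon=\sqrt\eta$ and $r=\epsilon\mathbf r$, and write $\dot e+\xi=g(t)\dot e$ with $|g-1|\le\mu$. With $q=W^\top r$ and $\sigma=q_1+q_2=\epsilon\dot e$, Eq. (2) becomes

$$\dot r=Zr+k\sigma+\epsilon bI,\qquad \dot w=-g\sigma r,\qquad\dot x=\alpha q_1r.\tag{4}$$

Let $\rho$ solve Eq. (3) with $\rho(0)=0$. By (A1) and (A2), both $\rho$ and $\dot\rho$ are bounded. The activity decomposes as

$$r=yv+\epsilon\rho+\zeta,\qquad \dot y=\sigma,\qquad\dot\zeta=Z\zeta+(k-v)\sigma,\tag{5}$$

where $y=\epsilon(E_0+e)$, $\zeta\in d^\perp$, and $\zeta(0)=0$. We write $y_0=\epsilon E_0$.

The Lyapunov argument of [1] provides a function $L\asymp|W|^2$ with $\dot L\le-c|q|^2$. It follows (Lemma 1, Appendix B) that

$$|W|+|\zeta|\le CM,\qquad\int_0^\infty\left(|q|^2+|\zeta|^2\right)dt\le CM^2.\tag{6}$$

This leaves $y$ uncontrolled, since a square-integrable slip need not be integrable.

### B. Stability of the single-neuron model

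The missing ingredient is easiest to see for $N=1$. During fixation ($I=0$) with $\xi=0$, we have $r=y$ and $\dot w=-y\dot y$. Hence $y^2/2+w$ is conserved: the cerebellar weight keeps a record of the drift.

Suppose that $y_0>0$, $w(0)=0$, $x(0)>0$, and $\alpha\le1/4$. In the time variable $s=\int y^2dt$, the weight solves $w''+w'+\alpha w=0$ with $w'(0)<0$. It therefore stays nonpositive, so $y\ge y_0$ and $s\to\infty$. Then $w\to0$, and so $y\to y_0$. Consolidation returns the eye exactly to its starting position.

A single neuron also remains bounded under any admissible command and perturbation. Here $|q|=|r||W|$, so $\frac{d}{dt}\sqrt L\le-c|r\sigma|$. Whenever $|y|\ge2\sup|\epsilon\rho|$, we have $|y\dot y|\le2|r\sigma|$, which is integrable. $\blacksquare$

Runaway thus requires at least two neurons. In a network, the conservation law survives as a balance equation. For any fixed $h$ with $h^\top v=1$, Eqs. (4) and (5) give

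$$\frac{d}{dt}\left(\tfrac12y^2+h^\top w\right)=(1-g)y\sigma-g\sigma\,h^\top(\epsilon\rho+\zeta).\tag{7}$$

### C. Lyapunov function theory for the closed loop

#### 1. Theory

We say that learning *succeeds* if the firing rates are bounded and $W\to0$ exponentially. We call the command *exciting* if it persistently excites the tuned network (Definition 1, Appendix B). This is a condition on the command and on Eq. (3) only. If $(Z,b)$ is controllable, it holds for any sum of sinusoids with at least $N/2$ distinct positive frequencies (Appendix A).

**Theorem 1.** *Assume (A1)–(A3) and an exciting command. There are constants $c,C$ such that learning succeeds for every admissible perturbation whenever*

$$\mu\,[\exp(CM)-1]\left(|E_0|+\frac{1+M}{\sqrt\eta}\right)\le c.\tag{8}$$

*In particular, it succeeds if $M\le1$ and $K$ is below a positive constant. If $\mu=0$, it succeeds for all $M$, $E_0$, and $\alpha$.*

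We first show that the eye cannot drift without lowering $L$. Let $Y=1+M+|y|$, and divide time into the excitation windows $J_n=[nT,(n+1)T]$. Write

$$Y_n=Y(nT),\qquad \ell_n=\sqrt{L(nT)},\qquad D_n=\int_{J_n}|q|^2dt.$$

We may suppose $\ell_n>0$, since $W=0$ is invariant. By Eq. (6), $y$ changes by at most $CM$ on a window. Hence $Y\asymp Y_n$ and $|r|\le CY_n$ there. Lemma 2, applied to $w$ and to $x$, gives $\epsilon\ell_n\le CY_n^2\sqrt{D_n}$. Since $\ell_n^2-\ell_{n+1}^2\ge cD_n$,

$$\ell_n-\ell_{n+1}\ \ge\ \frac{cD_n}{\ell_n}\ \ge\ \frac{c\,\epsilon\sqrt{D_n}}{Y_n^2}\ \ge\ \frac{c\,\epsilon^2\ell_n}{Y_n^4}.\tag{9}$$

The last bound shows that *learning succeeds whenever $y$ is bounded*. Summing the middle bound gives

$$\epsilon\int_0^\infty\frac{|\sigma|}{Y^2}\,dt\le CM.\tag{10}$$

Now let $S=\tfrac12y^2+d^\top w+C_0(1+M)^2$, with $C_0$ large enough that $S\asymp Y^2$. Because $d^\top\zeta=0$, Eq. (7) yields

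$$|\dot S|\le C(\epsilon+\mu Y)|\sigma|.\tag{11}$$

The function $G=\mu+\epsilon S^{-1/2}$ therefore satisfies $|\dot G|\le CG\,\epsilon|\sigma|/Y^2$. By Eq. (10), $G(t)\ge\exp(-CM)G(0)$, which rearranges to

$$\frac{\epsilon}{\sqrt{S(t)}}\ge\exp(-CM)\left[\frac{\epsilon}{\sqrt{S(0)}}-\mu\big(\exp(CM)-1\big)\right].$$

Condition (8) makes the bracket positive. Then $S$ is bounded, and so is $y$. $\blacksquare$

#### 2. Intuition for instability

The following heuristic explains Eq. (1). Suppose that $\xi=-\mu|\dot e|$, so that slip is underreported in one direction and overreported in the other. At eccentric gaze, the weight along $v$ adapts quickly and cancels the mean *reported* slip. This leaves a true mean slip $\langle\dot e\rangle\approx\mu\langle|\dot e|\rangle$.

The remaining weights take a time of order $1/\eta$ to learn. Until they do, the commands produce slip fluctuations of order $M$. The eye therefore drifts a distance of order $\mu M/\eta$.

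Once the eye position exceeds $\eta^{-1/2}$, plasticity along $v$ is fast enough to cancel the fluctuations as they occur. This hides the error that the other weights need. The slip falls as $y^{-2}$, but their learning slows as $y^{-4}$. The drift law $\dot y\propto y^{-2}$ gives $y\propto t^{1/3}$, and $\int t^{-4/3}dt$ converges. Only a finite amount of learning then remains, while the drift continues indefinitely.

### D. Runaway below the minimum speed

We now prove that this failure occurs in every network with $N\ge2$ that satisfies our assumptions and receives an exciting command. Fix $\theta\in(0,1/2]$, on which constants may now also depend. Consider initial weights with

$$v^\top w(0)=0,\qquad v^\top u(0)\ge\theta M,\qquad|\Pi u(0)|\ge\theta M.\tag{12}$$

The first condition includes the untrained cerebellum, $w(0)=0$. The second makes the integrator initially unstable, since its leading eigenvalue is $v^\top u$ to first order. The third says that the mistuning is not confined to the direction $v$.

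**Theorem 2.** *Assume (A1), (A2), an exciting command, $0<\mu\le\bar\mu$, and $4\alpha\le1-\bar\mu$. Let $\xi=-\mu|\dot e|$. There is a constant $\delta>0$ such that, if Eq. (12) holds and*

$$M\le\delta\mu,\qquad E_0\ge1/\delta,\qquad K\ge1/\delta,$$

*then $e(t)\to\infty$ and $|u(t)|\ge\theta M/4$ for all $t$. Nevertheless, the slip and the Purkinje cell output tend to zero. If also $|w(0)|\ge\theta M$, then*

$$\liminf_{t\to\infty}\ e(t)^3/t\ \ge\ c\,\mu M/\eta .$$

In the proof, $\delta$ is chosen last and no other constant depends on it. The hypotheses read

$$M\le\delta\mu,\qquad\epsilon\le\delta y_0,\qquad\epsilon\le\delta\mu M(1+y_0).\tag{13}$$

We use the equivalent norms $\|q\|$ and $\|\zeta\|$ of Lemma 1.

*Preliminary estimates.* Write $r=y(v+\nu)$, $p=(v^\top w,v^\top x)$, and $Q=y^2/2+p_1$. On any initial interval where $y\ge\epsilon$, the ratio $\phi=\|\zeta\|/y$ satisfies $|\sigma|\le CMy(1+\phi)$. By Lemma 1,

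$$\dot\phi\le-c\phi+CM(1+\phi)^2,\qquad\phi(0)=0.$$

Since $M$ is small, $\phi\le CM$. On such an interval we therefore have

$$|\nu|\le C(\epsilon/y+M),\qquad|q|\le CMy,\qquad\dot Q\ge(\mu-2|\nu|)\,y|\sigma|,\tag{14}$$

where the last inequality is Eq. (7) with $h=v$.

Also, $|\Pi\dot W|\le C|q|(\epsilon+|\zeta|)$ at all times. Equation (6) then gives

$$|\Pi W(t)-\Pi W(s)|\le C\epsilon\int_s^t|q|+CM^2.\tag{15}$$

*Step 1: the initial instability raises $Q$.* Let $y_1=\max(y_0,\sqrt{c_1M})$, where $c_1\le1$ is a small constant. We claim that there is a time $t_1$, with $y$ increasing on $[0,t_1]$, at which

$$y=y_1,\qquad p_1\le0,\qquad p_1+2p_2\ge0,\qquad Q_1:=Q(t_1)\ge\mu y_1^2/4.\tag{16}$$

If $y_1=y_0$, take $t_1=0$. Otherwise $y_0<1$, so $\epsilon\le2\delta\mu M$. As long as $y_0/2\le y\le y_1$ and $|W-W(0)|\le\theta M/4$, we have $|\nu|\le C\delta$ and

$$\dot y=y\,(v+\nu)^\top u\ge\theta My/2.$$

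Consequently $|\dot W|\le CMy^2\le Cy\dot y$, and $|W-W(0)|\le Cc_1M$. Choose $c_1$ to make this less than $\theta M/4$. Then $y$ reaches $y_1$ in finite time.

During this rise $\dot p_1=-g\sigma v^\top r\le0$. Hence $p_1\le0$ and $p_1+2p_2=2v^\top u-p_1\ge0$. Integrating Eq. (14) gives

$$Q_1\ge\tfrac12\mu y_1^2-C\epsilon y_1-CMy_1^2\ge\tfrac14\mu y_1^2,$$

which proves the claim.

In either case,

$$Q_1\ge c\mu M,\qquad\epsilon\le C\delta\mu\sqrt{Q_1}.\tag{17}$$

The second bound follows from Eq. (13), using $M\le\sqrt{\mu M}$ if $y_0\le1$ and $Q_1=y_0^2/2$ if $y_0>1$.

*Step 2: consolidation does not undo the rise.* At $t_1$ we have $y^2\ge2Q_1$. Consider the maximal subsequent interval on which $y^2>Q_1/2$. There, Eqs. (14) and (17) give $|\nu|\le C\delta\mu$, so $\dot Q\ge\mu y|\sigma|/2$.

Put $X_1=p_1$, $X_2=-(p_1+2p_2)$, and $m=y\,v^\top r>0$. Equation (4) gives

$$\begin{aligned}
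\dot X_1&=m\left[-\tfrac g2X_1+\tfrac g2X_2+O(\delta\mu M)\right],\\
\dot X_2&=m\left[(\tfrac g2-2\alpha)X_1-\tfrac g2X_2+O(\delta\mu M)\right].
\end{aligned}$$

Let $X=\max\{X_1,X_2/(1-\alpha)\}$, so that $X(t_1)\le0$. Recall that $4\alpha\le g\le2$. When $X>0$, the bracket belonging to the maximizing coordinate is at most $-g\alpha X/2+C\delta\mu M$ in the first case, and at most $-\alpha X+C\delta\mu M$ in the second. Thus $X$ cannot exceed $C\delta\mu M$.

By Eq. (17), this implies $p_1\le Q_1/2$, and so $y^2=2Q-2p_1\ge Q\ge Q_1$. The interval is therefore infinite, and

$$y^2\ge Q,\qquad|\nu|\le C\delta\mu,\qquad\dot Q\ge\tfrac12\mu y|\sigma|\qquad(t\ge t_1).\tag{18}$$

*Step 3: the drift outpaces learning.* We claim that there is a constant $y_*\in(0,1)$ such that $y$ reaches $y_2=\max(y_0,y_*)$ at a time $t_2\ge t_1$, with

$$|\Pi W(t)-\Pi W(0)|\le\theta M/4\qquad(0\le t\le t_2).\tag{19}$$

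We may assume $\sqrt{c_1M}<y_*$. If $y_0\ge y_*$, take $t_2=t_1=0$.

Otherwise $\epsilon\le2\delta\mu M$. By Eqs. (6) and (15), the left side of Eq. (19) is at most $CM(\epsilon\sqrt t+M)$. So Eq. (19) holds up to time $t_*=c_2/\epsilon^2$ for a small constant $c_2$. In particular, $|u|\ge\theta M/2$ until then.

Suppose that $y<y_*$ throughout $[0,t_*]$. Equation (18) gives $\frac{d}{dt}\sqrt Q\ge\mu|\sigma|/4$ after $t_1$. Together with Step 1, this implies $\int_0^{t_*}|\sigma|\le C/\mu$.

Apply Lemma 2 with $h=u$ and $|r|\le Cy_*$, and sum over the at least $t_*/(2T)$ complete windows:

$$c\,\epsilon Mt_*\le\int_0^{t_*}|\sigma|+y_*^2\int_0^{t_*}|q|\le C/\mu+Cy_*^2M\sqrt{t_*}.$$

Multiplying by $\epsilon/M$ gives $c\,c_2\le C\delta+Cy_*^2\sqrt{c_2}$, with constants independent of $y_*$. This is false for small $y_*$ and $\delta$, which proves the claim. We now fix $y_*$.

*Step 4: fast adaptation hides the error.* By Eq. (13), $\beta:=\epsilon/y_2\le C\delta\mu M$. Since $Q$ is nondecreasing and $|Q-y^2/2|\le CM$, for $t\ge t_2$ we have

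$$y\ge y_2/2,\qquad Q\asymp y^2,\qquad |r|\asymp y.$$

Set $f=y^2\|q\|$. Using Lemma 1 and $|\dot y|\le CMy$, and absorbing terms of size $CMf$, we obtain

$$\dot f\le y^2\left[-cf+CM(\epsilon+\|\zeta\|)\right],\qquad\tfrac{d}{dt}\|\zeta\|\le-c\|\zeta\|+Cf.$$

Let $H=\max\{f,C_2M\|\zeta\|\}$ with $C_2$ a large constant. Because $M$ is small, these inequalities give $\dot H\le-cH$ whenever $H\ge CM\epsilon$. Moreover, $H(t_2)\le CMy_2^3\le CM\epsilon\beta^{-3}$. Hence

$$|q|\le CM\epsilon/y^2\qquad\text{for }t\ge t_3:=t_2+C\log(1/\beta).\tag{20}$$

Little is learned between $t_2$ and $t_3$. For a suitable constant $C_3$, Lemma 1 gives

$$\tfrac{d}{dt}\left(\|q\|+C_3M\|\zeta\|\right)\le-cy_2^2\|q\|+CM\epsilon .$$

Integrating,

$$y_2^2\int_{t_2}^{t_3}|q|\le CM\left[y_2+\epsilon\log(1/\beta)\right]\le CMy_2 .$$

By Eq. (15), $\Pi W$ changes by at most $CM(\beta+M)$ on this interval. Thus $|\Pi W-\Pi W(0)|\le\theta M/3$ and $|u|\ge\theta M/2$ on $[0,t_3]$.

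*Step 5: the remaining learning is insufficient.* By Eq. (4), the derivatives of $|u|^2$ and $|w|^2$ are at most $C|\sigma||q|$ in absolute value. Equations (18) and (20) give

$$\int_{t_3}^\infty|\sigma||q|\,dt\le\frac{CM\epsilon}{\mu}\int_{t_3}^\infty\frac{\dot Q}{Q^{3/2}}\,dt\le\frac{CM\beta}{\mu}\le C\delta M^2.\tag{21}$$

So $|u|\ge\theta M/4$ for all time. By Eq. (9), $y$ cannot be bounded. Since $Q\asymp y^2$ is monotone, $y\to\infty$. Equation (20) then shows that $q\to0$.

Finally, suppose that $|w(0)|\ge\theta M$. Since $\Pi w(0)=w(0)$, Step 4 and Eq. (21) give $|w|\ge\theta M/2$ for all time. On each sufficiently late window $J$, Lemma 2 with $h=w$ and Eq. (20) yield $\int_Jy^2|\sigma|\ge c\,\epsilon M$. By Eq. (18), $Q^{3/2}$ then gains at least $c\mu\epsilon M$ per window. The stated rate follows from $e=(y-y_0)/\epsilon$. $\blacksquare$

The main consequence of Theorems 1 and 2 is a lower limit on speed. In the setting of Theorem 2, fix $E_0\ge1/\delta$ and take $M\le\delta\mu$ with $\mu ME_0$ sufficiently small. Vary both learning rates together, keeping their ratio fixed. Then

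$$\boxed{\ \text{learning succeeds if } \eta\ge C(\mu M)^2,\quad\text{and the firing rates diverge if } \eta\le c(\mu M)^2.\ }$$

The condition of [1] holds in both cases, and $L$ is nonincreasing in both.

### E. Worst-case growth of the position error

We next drop the excitation requirement.

**Theorem 3.** *Assume (A1)–(A3).*

*(a) Every solution satisfies $\limsup_{t\to\infty}|e(t)|^3/t\le C\mu M/\eta$.*

*(b) If $\mu=0$, then $e(t)=o(t^{1/4})$.*

*(c) For $\mu=0$ and any $\alpha,\eta$, there are a two-neuron network, a smooth command, and an initial state satisfying the assumptions for which*

$$\liminf_{t\to\infty}\ e(t)\,t^{-1/4}\sqrt{\log t}>0.$$

For (a), integrate Eq. (B1) and use Eq. (6) to get

$$\int_0^t|r|^2|q|\le CM\epsilon t+O(\sqrt t).$$

Here the $O$ terms may depend on the solution. Since $Y\le C(|r|+1+M)$, the same bound holds for $\int_0^tY^2|\sigma|$. The Cauchy–Schwarz inequality then gives $\int_0^tY|\sigma|=O(t^{3/4})$. By Eq. (11),

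$$S(t)^{3/2}\le S(0)^{3/2}+C\int_0^t(\epsilon Y+\mu Y^2)|\sigma|\le C\mu M\epsilon t+O(t^{3/4}).$$

Dividing by $\epsilon^3t$ proves (a).

If $\mu=0$, Eq. (11) gives $|\dot S|\le C|\sigma|$. Square integrability implies $\int_0^t|\sigma|=o(\sqrt t)$, which proves (b). The example for (c) is constructed in Appendix A. $\blacksquare$

Part (a) matches the lower bound in Theorem 2. For those solutions, $e(t)\asymp(\mu Mt/\eta)^{1/3}$ at late times, so the dependence on $t,\mu,M$, and $\eta$ is sharp.

## III. Discussion

We have analyzed two-stage integrator tuning without assuming that the firing rates stay bounded. With exciting commands and an exact slip signal, Theorem 1 proves the boundedness assumed in [1], gives exponential convergence, and needs no restriction on the ratio of learning rates. With a biased signal, boundedness can fail at arbitrarily small ratios. The failure is hard to detect from the teaching pathway, because the slip and the Purkinje cell output vanish just as they do after successful consolidation.

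Earlier work on derivative-based plasticity showed how it can stabilize persistent activity [4,5]. The relation between weight change and squared firing rate in Section II B is an elementary property of such rules, and we do not claim it as new. Our use of it is to control the accumulated position error in a driven network with a perturbed teacher.

In adaptive control, additive disturbances and unmodeled dynamics are known to cause parameter drift, and sufficient excitation can protect against it [6–8]. The failure found here has a different form. The model is exact, the parameters remain bounded, the teaching signal always has the correct sign, and the perturbation tends to zero.

The window estimate behind Eq. (9) follows classical persistent excitation arguments, as does the observation that very high adaptation gain slows convergence [3,9]. Jenkins et al. [10] showed that excitation of a stable reference model need not give global exponential stability, because adaptation can be very slow far from equilibrium. With an integrator as the target, our results show that slowing can become permanent failure. Vastola [11] recently obtained another lower limit for stable learning, on the arrival rate of sparse gradients. That instability concerns the variance of the weights, whereas ours is deterministic and concerns the network state.

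Several restrictions remain. The threshold is determined only up to constants, which depend on the network, the command, and the ratio of learning rates. Failure is proved for the initial conditions in Theorem 2, and the matching $t^{1/3}$ lower bound additionally requires nonzero initial cerebellar weights. We have not treated initially leaky integrators in that theorem, or independent zero-mean noise.

Real integrators also saturate, leak slightly, and receive corrective saccades, each of which can prevent literal divergence. For the idealized model, our results show that a sufficiently slow learner with a biased teacher needs some such addition. Corrective saccades have been proposed as a teaching signal for the integrator [12]. The present analysis suggests a second role for them: keeping activity in the range where slip remains informative.

## Appendix A: Methods

### 1. Exciting commands

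Let $(Z,b)$ be controllable. Let $I$ be a sum of nonzero sinusoids with distinct frequencies $\omega_1,\dots,\omega_n>0$, where $2n\ge N$. Then (A2) holds.

On any window, $h^\top\tilde\rho$, for a solution $\tilde\rho$ of Eq. (3), is a sum of forced sinusoids and free modes of $Z$. By (A1), the sinusoids are linearly independent modulo the finite-dimensional space of free modes. Equivalence of norms gives, uniformly in the window and the solution,

$$\int_s^{s+T}|h^\top\tilde\rho|\,dt\ge c\sum_j\left|h^\top(i\omega_j\mathbb I-Z)^{-1}b\right|.$$

If the sum vanishes, the rational function $h^\top(\lambda\mathbb I-Z)^{-1}b$ has at least $N$ zeros. Its numerator has degree less than $N$, so it vanishes identically. Controllability then forces $h=0$. The sum is therefore a norm in $h$, and the command is exciting. $\blacksquare$

### 2. Drift with an exact slip signal

Take

$$Z=\begin{pmatrix}0&1\\0&-1\end{pmatrix},\qquad k=v=\begin{pmatrix}1\\0\end{pmatrix},\qquad b=\begin{pmatrix}0\\1\end{pmatrix},\qquad d=\begin{pmatrix}1\\1\end{pmatrix}.$$

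Define a slowly decelerating oscillation by

$$\omega(t)=\frac1{\log(t+3)},\qquad\psi=\int_0^t\omega,\qquad F=1-\cos\psi,\qquad z=\dot F,\qquad\epsilon I=z+\dot z.$$

Assumptions (A1) and (A2) hold. Moreover, $r=(y+F,z)$, $|z|\le\omega\le1$, and $|\dot z|\le2\omega^2$. Since $\omega$ decreases,

$$\int_0^tz^2\ge\omega(t)\int_0^t\omega\sin^2\psi\ge\tfrac12t\,\omega(t)^2-\tfrac14 .$$

Start from $w(0)=(0,1)$, $x(0)=0$, and a large $y_0$, so that $M=1$ and $q(0)=0$. Subscripts on $w$ and $r$ now denote components. We work on the maximal interval where $w_2>1/2$ and $y>y_0/2$. There $\lambda=y/r_1\in[1/2,1]$.

Let $U=y^4/4+w_1y^3/r_1$. Using $\dot w_1=-\sigma r_1$, $\dot r_1=\sigma+z$, and $w_1r_1=q_1-w_2z$, we find

$$\dot U=(q_1-w_2z)\left[(3\lambda^2-\lambda^3)\sigma-\lambda^3z\right]\ge z^2/32-C|q|^2.$$

Since $U=y^4/4+O(y^2)$ and $\int|q|^2\le C$, for large $y_0$ this implies

$$y^4\ge y_0^4/4+t\,\omega(t)^2/32.\tag{A1}$$

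It remains to show that the interval does not end. The first row of $W$ has size at most $C(|q|+|z|)/y$, so $|W^\top\dot r|\le C(|q|+\omega^2)$. Also $|r|\ge y$ and $|\dot y|\le Cy$. For large $y_0$, Eq. (B3) therefore gives

$$\frac{d}{dt}\frac{\|q\|^2}{y^2}\le-c|q|^2+\frac{C\omega^4}{y^4}.$$

Hence $\sup|q|^2/y^2$ and $\int|q|^2$ are both at most

$$C\int_0^\infty\frac{\omega^4}{y_0^4+t\omega^2}\,dt .$$

For $y_0\ge1$, the integrand is dominated by the integrable function $\min(1,\omega^2/t)$. The integral thus tends to zero as $y_0\to\infty$.

Now $\frac{d}{dt}|w|^2=-2q_1\sigma$ and $w_1=(q_1-w_2z)/r_1$. So $|w|\to1$ and $w_1\to0$ as $y_0\to\infty$, uniformly on the interval. For large $y_0$ we conclude that $w_2\ge3/4$, while the bound on $y^4$ gives $y\ge y_0/\sqrt2$. The interval is therefore infinite, and that bound proves Theorem 3(c). $\blacksquare$

## Appendix B: Stability definitions and lemmas

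### 1. Definitions

Solutions are absolutely continuous, and differential inequalities hold almost everywhere.

**Definition 1.** The command is *exciting* if there are $T,c_0>0$ such that every solution $\tilde\rho$ of Eq. (3), whatever its initial state, satisfies

$$\int_s^{s+T}|h^\top\tilde\rho|\,dt\ge c_0|h|\qquad\text{for all }s\ge0,\ h\in\mathbb R^N.$$

### 2. Lemmas

**Lemma 1.** *Under (A1)–(A3), solutions extend to all positive times. There is a quadratic function $L\asymp|W|^2$ with $\dot L\le-c|q|^2$, and Eq. (6) holds. For suitable fixed norms on $\mathbb R^2$ and $d^\perp$,*

$$\tfrac{d}{dt}\|q\|\le-c|r|^2\|q\|+CM(\epsilon+\|\zeta\|+\|q\|),\tag{B1}$$

$$\tfrac{d}{dt}\|\zeta\|\le-c\|\zeta\|+C|\sigma|.\tag{B2}$$

Let

$$A_g=\begin{pmatrix}-g&-g\\\alpha&0\end{pmatrix}.$$

If $\alpha<1-\bar\mu$, take the form $P(q)=(q_1+q_2)^2+q_2^2$ used in [1]. It satisfies

$$\nabla P(q)\cdot A_gq=-2(g-\alpha)\sigma^2-2\alpha q_2^2\le-c|q|^2.$$

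If $\bar\mu=0$, the matrix $A_1$ has negative trace and positive determinant. Its Lyapunov equation then supplies a positive definite $P$ with the same final inequality.

Set $\|q\|^2=P(q)$ and $L=\sum_jP(w_j,x_j)$. Since $(\dot w_j,\dot x_j)^\top=r_jA_gq$, we have $\dot L=\nabla P(q)\cdot A_gq$. This bounds $W$ and $\int|q|^2$. The equation for $r$ is then linear with bounded coefficients, so it cannot blow up in finite time.

A Lyapunov norm for $Z$ on $d^\perp$ gives Eq. (B2). The bounds on $\zeta$ in Eq. (6) follow by convolution with a decaying exponential. Finally,

$$\dot q=|r|^2A_gq+W^\top\dot r,\qquad\dot r=\epsilon\dot\rho+Z\zeta+k\sigma,\tag{B3}$$

which gives Eq. (B1). $\blacksquare$

**Lemma 2.** *Assume (A1) and an exciting command, and let $J=[s,s+T]$. For any absolutely continuous vector $h(t)$,*

$$c\,\epsilon|h(s)|\le\int_J|h^\top r|+\Big(\sup_J|r|\Big)\int_J|\dot h|+|h(s)|\int_J|\sigma|.$$

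Let $\tilde\rho$ solve Eq. (3) with $\epsilon\tilde\rho(s)=r(s)$. By (A1), $\exp(Zt)$ is bounded for $t\ge0$. Hence $|r-\epsilon\tilde\rho|\le C\int_J|\sigma|$ on $J$. Write

$$\epsilon\,h(s)^\top\tilde\rho=h^\top r-(h-h(s))^\top r-h(s)^\top(r-\epsilon\tilde\rho).$$

Integrating absolute values and applying Definition 1 proves the lemma. $\blacksquare$
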